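# Lower Bounds for Residual-Based Iteration Methods for Vertical Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each half-step of the two-step modulus-based method for the vertical linear complementarity problem evaluates one residual. This paper bounds the number of residuals that any deterministic method needs, when the method knows the system matrices and their number is unrestricted. Let the matrices be of order $n$, with diagonal entries in $(0,1]$ and diagonal dominance margin $\delta$. Let the entrywise minimum of their comparison matrices become a nonsingular $M$-matrix after adding $\kappa I$, where $0\le\kappa\le1/2$, and let the solution lie in the unit cube. For fixed $n\ge4$ and $\delta\le\varepsilon\le1/8$, the optimal number of residuals for error $\varepsilon$ is shown to be of exact order $\log(1/\varepsilon)+\log(1+\kappa/\delta)$. The convergence hypotheses of Song, Zheng, Lu and Vong give $\kappa=0$ after scaling, so under them the dependence on $\delta$ can be removed. Examples with $M$-matrices show that this is impossible for every $\kappa>0$. A second family of examples forces order $n\sqrt{\log(\kappa/\delta)/\log n}$ residuals for error $1/8$, once $\kappa/\delta$ exceeds a fixed power of $n$.

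**Keywords:** vertical linear complementarity problem; modulus-based method; $H_+$-matrix; lower bound; query complexity

## 1. Introduction

The vertical linear complementarity problem (VLCP) goes back to Cottle and Dantzig [1]. Given $A_1,\dots,A_\ell\in\mathbb R^{n\times n}$ and $q_1,\dots,q_\ell\in\mathbb R^n$, it asks for $z^*\in\mathbb R^n$ with $r(z^*)=0$, where

$$
r(z)=\min\{z,w(z)\},\qquad w(z)=\min_{1\le a\le\ell}(A_az+q_a),\tag{1}
$$

and all minima are componentwise.

Mezzadri [3] extended the modulus-based splitting methods of Bai [2] to the VLCP; see also [4]. Song, Zheng, Lu and Vong [5] accelerated Mezzadri's iteration by alternating two splittings. They proved convergence for $H_+$-matrices under an ordering hypothesis on the splittings, which comes from [3]. Even under that hypothesis, the iteration can become arbitrarily slow as the margin $\delta$ of diagonal dominance tends to zero (Remark 8).

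We ask how far this can be improved by other splittings, more steps, adaptive parameters or extrapolation. All such methods depend on $q_1,\dots,q_\ell$ only through values of $w$. We therefore study the least number $Q$ of evaluations of $w$ with which a deterministic method can guarantee error $\varepsilon$, for a solution in the unit cube and arbitrary $\ell$.

The answer involves a shift $\kappa\ge0$ that turns the entrywise minimum of the comparison matrices into a nonsingular $M$-matrix. The hypotheses of [5] give $\kappa=0$ after scaling. For the normalised class defined in Section 2, with $n\ge4$, $\kappa\le1/2$ and $\delta\le\varepsilon\le1/8$, we prove

$$
c\Big(\log\frac1\varepsilon+\log\Big(1+\frac\kappa\delta\Big)\Big)\le Q\le Cn^2\Big(\log\frac n\varepsilon+\log\Big(1+\frac\kappa\delta\Big)\Big).\tag{2}
$$

If in addition $\kappa/\delta\ge4(2n)^{18}$, then

$$
Q\ge c\,n\sqrt{\frac{\log(\kappa/\delta)}{\log n}}.\tag{3}
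$$

Here $c,C>0$ are absolute constants. Thus $\kappa=0$ is the exact threshold for a bound that is independent of $\delta$. The upper bound counts evaluations only, not arithmetic operations.

The closest earlier results concern general contractions of the cube in the maximum norm. Chen, Li and Yannakakis [8, Corollary 2] locate the fixed point of a $(1-\delta)$-contraction with $O(n^2\log(1/(\varepsilon\delta)))$ evaluations; see also [9]. They also show that no bounded number suffices for nonexpansive maps of the square [8, Theorem 2]. The recent paper [10] proves that even randomised methods need order $n\log(1/\varepsilon)/\log n$ evaluations to reduce the fixed-point residual below $\varepsilon$, for $\varepsilon$ small relative to $1/n$. It reports that this is within a factor $O(\log n)$ of the best upper bounds.

These lower bounds are stated for general maps and do not by themselves apply to (1). The maps in our examples are monotone, have convex components whose possible slopes are known in advance, and can have arbitrarily small $\kappa>0$. Our upper bound does not improve the known dependence on $n$. Its new feature is that $1/\delta$ is replaced by $1+\kappa/\delta$.

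The proofs use several known ideas. The examples follow the resisting-oracle method of Nemirovsky and Yudin [11], with staggered offsets of the kind used in [12]. Choosing a cutting point by Brouwer's theorem comes from [8,9]. The truncation in Lemma 4 is of the type used by Brezis and Strauss [13].

Section 2 describes the methods, and Section 3 proves the upper bound. Section 4 constructs the examples and proves the lower bounds. Section 5 contains concluding remarks.

We use the following notation. The all-ones vector is $e$, the unit vectors are $e_i$, $\|\cdot\|$ is the maximum norm, and $t_+=\max\{t,0\}$. Absolute values and inequalities are entrywise. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A $Z$-matrix has nonpositive off-diagonal entries, and it is a nonsingular $M$-matrix if it has a nonnegative inverse. Every $Z$-matrix $A$ with $Ae>0$ is a nonsingular $M$-matrix [14]. An $H_+$-matrix is a matrix with positive diagonal whose comparison matrix is a nonsingular $M$-matrix.

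## 2. Residual Methods

We first recall the method of [5]. For splittings $A_a=F_a-G_a$ and $1\le j\le\ell$, put

$$
\bar F_j=2^{j-\ell}\Big(\sum_{a=j}^{\ell-1}2^{\ell-a-1}F_a+F_\ell\Big),
$$

and define $\bar G_j$ in the same way. Both are convex combinations.

Write $w_a=A_az+q_a$. The auxiliary vectors in [5, Equation (2)] satisfy $2\Omega x_j=\gamma(w_{j-1}-\min\{w_j,\dots,w_\ell\})$ for $j\ge2$. Eliminating them by the identity $2\min\{s,t\}=s+t-|s-t|$ gives the following form.

**Method 1** ([5])**. Two-step modulus-based method.** *Choose a positive diagonal matrix $\Omega$, a constant $\gamma>0$ and two families of splittings. Using the two families alternately, replace $x$ by the solution $x'$ of*

$$
(\Omega+\bar F_1)(x'-x)=\Omega(|x|-x)-\gamma w(z),\qquad z=\frac{|x|+x}{\gamma}.
$$

A *residual method* is a deterministic procedure that knows $A_1,\dots,A_\ell$ and learns about $q_1,\dots,q_\ell$ only by evaluating $w$ at points of its choice. All other computation is free. Method 1 is a residual method with one evaluation per half-step. It remains one if its splittings and parameters depend on the whole history, or if earlier iterates are recombined.

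For $0<\delta\le1/2$ and $\kappa\ge0$, let $\mathcal V(n,\delta,\kappa)$ consist of the problems (1), with any $\ell$, that satisfy the following conditions.

- **(C1)** Each $A_a$ has its diagonal entries in $(0,1]$, and $\langle A_a\rangle e\ge\delta e$.
- **(C2)** $M+\kappa I$ is a nonsingular $M$-matrix, where $M=\min_a\langle A_a\rangle$.
- **(C3)** The solution $z^*$ lies in $[0,1]^n$.

By (C1), all row-representative matrices are $H_+$-matrices, as assumed throughout [5]. Moreover, $z\mapsto z-r(z)$ is a $(1-\delta)$-contraction, so $z^*$ exists and is unique. For unit diagonals, (C2) says that the spectral radius of $\max_a|I-A_a|$ is less than $1+\kappa$. With $\kappa=0$, this is a condition known from error bounds for the VLCP [6], [7, Theorem 3.2].

Let $Q(n,\delta,\kappa,\varepsilon)$ be the least $N$ such that some residual method returns $\hat z$ with $\|\hat z-z^*\|\le\varepsilon$ after at most $N$ evaluations, on every problem in $\mathcal V(n,\delta,\kappa)$.

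We now describe the method that gives the upper bound. Put

$$
K=1+\frac\kappa\delta,\qquad \pi^T=e^T(M+\kappa I)^{-1}>0,\qquad \Pi=\operatorname{diag}(\pi).
$$

For $d\in\mathbb R^n$ and $t>0$, let $\chi(d,t)$ have $i$th entry $\operatorname{sgn}d_i$ if $|d_i|>t$, and $0$ otherwise. For $\eta>0$, define

$$
v_\eta(d)=\int_{t_0(d)}^\infty\Big(\min_i\big||d_i|-t\big|-\eta\Big)_+\chi(d,t)\,dt,\qquad
t_0(d)=\max\{4nK\eta,\ \|d\|-3n\eta\}.\tag{4}
$$

**Method 2. Level-set cutting method.** *Given $0<\varepsilon<1$, let $\eta=\varepsilon/(120n^2K^2)$ and $\eta'=8nK\eta$. Let $Y\subset[0,1]^n$ be a grid of at most $\eta^{-n}$ points such that every point of the cube is within $\eta$ of $Y$.*

*Stage 1. While $Y\ne\emptyset$, choose $z\in[0,1]^n$ such that*

$$
\#\{y\in Y:u^Tv_\eta(z-y)\le0\}\ge\frac{\#Y}{n+1}\quad\text{for all }u\in\mathbb R^n.\tag{5}
$$

*Evaluate $r(z)$ and delete every $y\in Y$ with $r(z)^T\Pi v_\eta(z-y)\le0$.*

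*Stage 2. Let $Z$ be the set of points chosen in Stage 1. While $Z$ contains $y,y'$ with $\|y-y'\|\ge14nK\eta'$, evaluate $r$ at $z=(y+y')/2$. Delete $y$ from $Z$ if $r(z)^T\Pi v_{\eta'}(z-y)\le0$, and delete $y'$ otherwise. Finally, return any point of $Z$.*

## 3. Complexity Analysis

The first lemma places the problems treated in [5] in the class with $\kappa=0$. Its hypotheses are Assumptions (I)–(III) of [5, Theorems 6, 10 and 11] for either half-step. We read the index on the left of [5, Equation (18)] as $j-1$, in agreement with the case $\ell=3$ stated there.

**Lemma 3.** *Let $A_a=F_a-G_a$, $a=1,\dots,\ell$, be splittings of $H_+$-matrices. Assume that:*

*(I) $F_1,\dots,F_{\ell-1}$ have positive diagonals, and $B=\langle F_\ell\rangle-|G_\ell|$ is a nonsingular $M$-matrix;*

*(II) $\langle F_{j-1}\rangle\ge\langle\bar F_j\rangle$ and $|G_{j-1}|\le|\bar G_j|$ for $j=2,\dots,\ell$;*

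*(III) $BT$ is strictly diagonally dominant for a positive diagonal matrix $T$.*

*Then, for small $c>0$, the matrices $cA_aT$ satisfy (C1) for some $\delta>0$, and (C2) with $\kappa=0$.*

**Proof.** Since $B$ and $A_\ell$ have positive diagonals, so does $F_\ell$. For matrices with positive diagonals, the comparison matrix of a convex combination is at least the same combination of the comparison matrices. Backward induction in (II) therefore gives $\langle F_a\rangle\ge\langle F_\ell\rangle$ and $|G_a|\le|G_\ell|$ for all $a$. Hence $\langle A_a\rangle\ge\langle F_a\rangle-|G_a|\ge B$. It follows that $(\min_a\langle cA_aT\rangle)e\ge cBTe>0$, which proves both claims. $\square$

In the rest of this section, the problem belongs to $\mathcal V(n,\delta,\kappa)$.

**Lemma 4.** *Let $d=z-z^*$, $t>0$ and $\Delta\ge0$. Let $S$ be an index set with $t\le|d_i|\le t+\Delta$ for $i\in S$ and $|d_i|\le t$ for $i\notin S$. Then*

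$$
\sum_{i\in S}\pi_i\operatorname{sgn}(d_i)\,r_i(z)\ge(\delta t-\kappa\Delta)\sum_{i\in S}\pi_i.
$$

**Proof.** Put $A_0=I$. The number $r_i(z)=r_i(z)-r_i(z^*)$ lies between the smallest and the largest of $(A_ad)_i$, $0\le a\le\ell$; cf. [7, Lemma 3.1]. Thus $r(z)=\tilde Ad$, where each row of $\tilde A$ is a convex combination of the corresponding rows of $A_0,\dots,A_\ell$. By (C1), $\tilde A$ has a positive diagonal, $\langle\tilde A\rangle\ge M$, and $\langle\tilde A\rangle e\ge\delta e$.

Let $b=(|d|-te)_+$. Then $b$ vanishes outside $S$, and $|d|\le te+b$ with equality on $S$. For $i\in S$,

$$
\operatorname{sgn}(d_i)\,r_i(z)\ge\big(\langle\tilde A\rangle|d|\big)_i\ge\big(\langle\tilde A\rangle(te+b)\big)_i\ge\delta t+(Mb)_i.
$$

For $i\notin S$ we have $(Mb)_i\le0$. Since $\pi^TM\ge-\kappa\pi^T$,

$$
\sum_{i\in S}\pi_i(Mb)_i\ge\pi^TMb\ge-\kappa\pi^Tb\ge-\kappa\Delta\sum_{i\in S}\pi_i.
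$$

Combining the two displays proves the lemma. $\square$

**Lemma 5.** *For every $\eta>0$, the map $v_\eta$ is continuous and odd, and has the following properties.*

*(a) If $d_i\ge0$, then $v_\eta(d)_i\ge0$. If $d_i\le0$, then $v_\eta(d)_i\le0$.*

*(b) If $\|d\|\ge7nK\eta$, then $v_\eta(d)\ne0$.*

*(c) If $\|y-z^*\|\le\eta$ and $v_\eta(z-y)\ne0$, then $r(z)^T\Pi v_\eta(z-y)>0$.*

**Proof.** The scalar factor in (4) vanishes near every discontinuity of $\chi$, so the integrand is jointly continuous. It vanishes for $t\ge\|d\|$, and $t_0$ is continuous. Hence $v_\eta$ is continuous. Oddness and (a) follow from the definition of $\chi$.

In (b), the interval $[t_0(d),\|d\|]$ has length $3n\eta$, while the scalar factor vanishes on a set of measure at most $2n\eta$. So $v_\eta(d)_i\ne0$ whenever $|d_i|=\|d\|$.

For (c), let $d=z-y$, and take $t\ge t_0(d)$ at which the integrand is nonzero. The set $S=\{i:|d_i|>t\}$ is nonempty. We have $|d_i|>t+\eta$ on $S$ and $|d_i|<t-\eta$ outside $S$. Thus $|z_i-z_i^*|<t$ outside $S$. On $S$, the number $z_i-z_i^*$ has the sign of $d_i$, and

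$$
t<|z_i-z_i^*|\le\|d\|+\eta\le t+4n\eta.
$$

Since $\delta t\ge4n\eta(\delta+\kappa)$, Lemma 4 with $\Delta=4n\eta$ gives $r(z)^T\Pi\chi(d,t)>0$. Integration proves (c). $\square$

The next lemma is a centerpoint theorem in the spirit of [9].

**Lemma 6.** *For every finite nonempty $Y\subset[0,1]^n$, some $z\in[0,1]^n$ satisfies (5).*

**Proof.** Call $u$ *good at $z$* if fewer than $\#Y/(n+1)$ points $y\in Y$ have $u^Tv_\eta(z-y)\le0$. Suppose that every point of the cube has a good vector. By continuity, a vector that is good at $z$ is good near $z$. By compactness, we can triangulate the cube and give each vertex a vector that is good on all simplices containing that vertex. Interpolate these vectors affinely to obtain a continuous map $u(z)$.

At any $z$, the exceptional sets of the $n+1$ vertex vectors do not cover $Y$. Hence $u(z)^Tv_\eta(z-y)>0$ for some $y\in Y$.

By Brouwer's theorem, some $z$ equals the projection of $z-u(z)$ onto the cube. At this point, $u_i(z)>0$ implies $z_i=0$, and $u_i(z)<0$ implies $z_i=1$. Lemma 5(a) gives $u(z)^Tv_\eta(z-y)\le0$ for all $y\in Y$, a contradiction. $\square$

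**Theorem 7.** *Let $0<\varepsilon<1$. On $\mathcal V(n,\delta,\kappa)$, Method 2 returns a point within $\varepsilon$ of $z^*$, and*

$$
Q(n,\delta,\kappa,\varepsilon)\le2n(n+1)\ln\frac{120n^2(1+\kappa/\delta)^2}{\varepsilon}+1.
$$

**Proof.** Stage 1 is well defined by Lemma 6. Each evaluation deletes at least the fraction $1/(n+1)$ of $Y$, so this stage uses at most $n(n+1)\ln(1/\eta)+1$ evaluations.

Let $y^*$ be a grid point within $\eta$ of $z^*$, and let $z$ be the point at which $y^*$ is deleted. By Lemma 5(c), $v_\eta(z-y^*)=0$. By Lemma 5(b), $\|z-z^*\|\le7nK\eta+\eta\le\eta'$. Thus $Z$ contains a point within $\eta'$ of $z^*$.

In Stage 2, we have $v_{\eta'}(z-y)=-v_{\eta'}(z-y')\ne0$. By Lemma 5(c), the deleted point is never within $\eta'$ of $z^*$. This stage uses fewer evaluations than Stage 1. The output has error at most $14nK\eta'+\eta'\le120n^2K^2\eta=\varepsilon$. $\square$

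**Remark 8.** Assume (I)–(III), and suppose that a bound $z^*\le Te$ is known. By Lemma 3 and Theorem 7, $O(n^2\log(n/\varepsilon))$ evaluations give $|\hat z-z^*|\le\varepsilon Te$, independently of $\ell$ and of the margin.

Method 1 need not have this property. Take $n=2$, $q_1=q_2=0$, and $A_1=A_2=A$ with unit diagonal and off-diagonal entries $-(1-\delta)$. Use $\Omega=I$ and the two Gauss–Seidel splittings. On $x\ge0$, a half-step is multiplication by $J=I-2(I+\bar F_1)^{-1}A$. Here $J\ge0$ and $Je\ge(1-2\delta)e$. Starting from $z=e$, the error after $k$ half-steps is at least $(1-2\delta)^k$.

## 4. Examples and Lower Bounds

All our examples have the same block form. Let $n\ge2m$, $0<\nu\le1/2$, and

$$
\sigma=1-\delta,\qquad \mu=\frac{1-\sigma^2}{\sigma\nu}\le\frac{4\delta}{\nu}.
$$

A *line for row $i$*, $1\le i\le m$, is an affine function on $\mathbb R^m$ of the form

$$
\lambda(x)=s(p^Tx-x_i)+c,\qquad 0\le s\le\frac1m,\quad p\ge0,\quad e^Tp\le1.
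$$

Given lines $\lambda_{a,i}$ for $1\le a\le\ell$ and $1\le i\le m$, put $\psi_i=\max_a\lambda_{a,i}$. Write $z=(u,x,z_{2m+1},\dots,z_n)$ with $u,x\in\mathbb R^m$, and define

$$
(A_az+q_a)_i=u_i-\sigma x_i-\nu\lambda_{a,i}(x),\qquad (A_az+q_a)_{m+i}=x_i-\sigma u_i.\tag{6}
$$

For $i>2m$, put $(A_az+q_a)_i=z_i$. The matrices depend on the data $s,p$ of the lines, but not on their constants $c$.

**Lemma 9.** *Suppose that $\psi(x^*)=\mu x^*$ for some $x^*\in[0,1/2]^m$. Then (6) defines a problem in $\mathcal V(n,\delta,\nu)$ with solution $(x^*/\sigma,x^*,0)$. Its matrices are $M$-matrices with unit diagonal. If $p=0$ for every line, the problem lies in $\mathcal V(n,\delta,0)$.*

**Proof.** In row $i\le m$, the coefficient vector of $x$ is $-[(\sigma-\nu s)e_i+\nu sp]$. The vector in brackets is nonnegative and has sum at most $\sigma$. Together with the form of the other rows, this proves (C1) and the $M$-matrix property.

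The same vector is at most $\sigma e_i+(\nu/m)e$, so $(M+\nu I)e\ge\delta e$. If all $p$ vanish, then $Me\ge\delta e$. This proves (C2) in both cases. The stated point lies in the unit cube, and $w$ vanishes there. $\square$

In each example, the matrices are fixed first and every row contains the zero line. We run a given method and fix the constants gradually. Each evaluation is answered using only the lines fixed so far, which we call *known*. At the end we complete the constants in two ways, with different solutions.

It then suffices to verify the following property for both completions.

- **(P)** At each evaluation point, every line that was not yet known is strictly below the largest known line of its row.

If (P) holds, the answers given are the true values of $w$ for both problems. The method therefore returns the same point for both. If it stops early, we supply additional evaluation points arbitrarily.

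We begin with $m=2$ and $m=1$.

**Example 10.** Fix $N\ge0$. Let $s_k=4^{-k}$ and $I_0=[0,1/16]$. Put $d=x_1-x_2$ if $m=2$, and $d=x_1$ if $m=1$.

At evaluation $k\le N$, let $I_k=[\alpha_k,\beta_k]$ be the first or the last quarter of $I_{k-1}$, whichever is farther from the current value of $d$. Break ties arbitrarily. The distance of that value from $I_k$ is at least $|I_k|=4^{-k-2}$. Before answering, fix the lines

$$
s_k(\alpha_k-d)\ \text{ in row 1},\qquad s_k(d-\beta_k)\ \text{ in row 2},
$$

omitting row 2 if $m=1$. After $N$ evaluations, choose $x^*$ in one of two ways.

- If $m=2$, let $\theta$ be the midpoint of $I_N$, and let $x^*=(\tau+\theta,\tau)$ with $\tau\in\{1/16,7/16\}$.
- If $m=1$, let $x^*=\theta$, where $\theta$ is the left endpoint or the midpoint of $I_N$.

Add the final lines

$$
s_{N+1}(\theta-d)+\mu x_1^*\ \text{ in row 1},\qquad s_{N+1}(d-\theta)+\mu x_2^*\ \text{ in row 2}.
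$$

Counting the zero line, we have $\ell=N+2$.

**Theorem 11.** *(a) If $n\ge4$, $0<\kappa\le1/2$ and $\varepsilon\le1/8$, then*

$$
Q(n,\delta,\kappa,\varepsilon)\ge\log_{16}(\kappa/\delta)-2.
$$

*(b) If $n\ge2$, $\kappa\ge0$ and $\delta\le\varepsilon$, then*

$$
Q(n,\delta,\kappa,\varepsilon)\ge\log_{16}(1/\varepsilon)-2.
$$

*The bound in (b) already holds for problems that satisfy (I)–(III).*

**Proof.** For (a), take $m=2$, $\nu=\kappa$ and $N=\lfloor\log_{16}(\kappa/\delta)\rfloor-2$. For (b), take $m=1$, $\nu=1/2$ and $N=\lfloor\log_{16}(1/\varepsilon)\rfloor-2$. We may assume $N\ge0$, and we show that $N$ evaluations do not suffice.

At $x^*$ we have $d=\theta\in I_N$. All nonfinal lines are nonpositive there, and the final line of row $i$ equals $\mu x_i^*\ge0$. Hence $\psi(x^*)=\mu x^*$, and Lemma 9 applies.

In case (a), $\mu x_i^*\le2\delta/\kappa$. In case (b), $\mu x_1^*\le\delta/2$. In both cases, the choice of $N$ gives

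$$
\mu x_i^*\le\tfrac12\,4^{-2N-3}=\tfrac12s_{N+1}|I_N|.
$$

So each final line, as a function of $d$, vanishes at a point of $I_N$. Consequently, every line that is unknown at evaluation $k$ vanishes at a point of $I_k$ and has slope at most $s_k/4$ in modulus.

Suppose that $d\ge\beta_k+|I_k|$ at this evaluation. The unknown lines of row 1 are negative. Those of row 2 are at most

$$
\tfrac14s_k(d-\alpha_k)\le\tfrac12s_k(d-\beta_k)<s_k(d-\beta_k).
$$

If $d\le\alpha_k-|I_k|$, the same argument applies with the two rows exchanged. This proves (P).

In case (a), the two solutions are at least $3/8>2\varepsilon$ apart. In case (b), they are at least $\frac12 4^{-N-2}>2\varepsilon$ apart. The common output therefore fails for one of the two problems.

Finally, in case (b), order the lines by decreasing $s$ and take $F_a=I$ and $T=I$. Then $0\le G_1\le\dots\le G_\ell$ and $(I-G_\ell)e>0$, so (I)–(III) hold. $\square$

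For general $m$, we hide a permutation at each of $P$ scales. Each evaluation reveals one more entry of the current permutation. The main difficulty is that an evaluation returns all $m$ rows, at a point that may be far from the solution. To keep the finer scales hidden at such points, we give their lines smaller slopes and a larger weight on the mean of $x$.

**Example 12.** Let $m\ge2$, $P\ge1$ and $\Lambda=64m^3$. Put

$$
s_h=\Lambda^{-h},\qquad \zeta_h=\Lambda^{h-2P-1}\quad(1\le h\le2P+1),\qquad g_k=\Lambda^{-2Pk}\quad(k\ge1).
$$

Write $\tilde x=x-(e^Tx/m)e$. For each *level* $h\le2P$ and each *target* $j\le m$, row $i$ has one line with linear part

$$
s_h\big[(1-\zeta_h)\tilde x_j-\tilde x_i\big].
$$

This corresponds to $p=(1-\zeta_h)e_j+\zeta_he/m$. Row $i$ also has the zero line, and one final line of level $2P+1$ with linear part $-s_{2P+1}\tilde x_i$. Thus $\ell=2Pm+2$.

Divide the first $P(m-1)$ evaluations into $P$ phases of $m-1$ steps, and put $c^1=0$. At step $t$ of phase $k$, let $x$ be the corresponding block of the evaluation point. Among the indices not yet ranked in this phase, choose $j_t$ maximising $\tilde x_j-c_j^k$, and give it rank $R_k(j_t)=t$. After the phase, the remaining index receives rank $m$. Put

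$$
c_i^{k+1}=c_i^k+g_k\Big(R_k(i)-\frac{m+1}2\Big),\qquad y=\tilde x-c^k,\qquad y'=\tilde x-c^{k+1}.
$$

The lines of levels $2k-1$ and $2k$ in row $i$ are

$$
s_{2k-1}\Big[(1-\zeta_{2k-1})y_j-y_i+g_k\Big(\frac12-\frac{R_k(j)}{4m}\Big)\Big]\qquad\text{for }R_k(j)<R_k(i),\tag{7}
$$

$$
s_{2k}\big[(1-\zeta_{2k})y'_j-y'_i-2mg_{k+1}\big]\qquad\text{for all }j.\tag{8}
$$

When step $t$ of phase $k$ is answered, the known lines are:

- the zero line and the lines (7), (8) of earlier phases;
- the lines (7) with $R_k(j)\le t$;
- the lines (8) with $R_k(i)\le t$ and $R_k(j)\le t$.

All of these are determined by the ranks already assigned.

At the end, put $\theta=c^{P+1}$ and $x^*=\theta+\tau e$, where $\tau\in\{1/16,7/16\}$. The final line of row $i$ is

$$
s_{2P+1}(\theta_i-\tilde x_i)+\mu x_i^*.\tag{9}
$$

The lines of level $2k-1$ with $R_k(j)\ge R_k(i)$ are unused. Choose their constants so that they are negative at $\theta$ and at all evaluation points.

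**Theorem 13.** *Let $n\ge4$, $0<\kappa\le1/2$ and $\varepsilon\le1/8$. If $P\ge1$ is an integer with $\kappa/\delta\ge4(2n)^{18P^2}$, then*

$$
Q(n,\delta,\kappa,\varepsilon)>P\big(\lfloor n/2\rfloor-1\big).
$$

*The bound already holds for a fixed list of at most $Pn+2$ $M$-matrices with unit diagonal.*

**Proof.** Use Example 12 with $m=\lfloor n/2\rfloor$ and $\nu=\kappa$. Since $\Lambda\le(2n)^3$ and $6P^2\ge2P^2+2P+2$,

$$
\mu\le\frac{4\delta}{\kappa}\le\Lambda^{-6P^2}\le\frac{s_{2P+1}\,g_P}{2m}.\tag{10}
$$

Every $c^k$ has mean zero, and summing a geometric series gives

$$
\|\theta-c^k\|\le mg_k,\qquad 1\le k\le P+1.\tag{11}
$$

*The solutions.* At $x=\theta$, the bracket in (7) is at most

$$
-g_k+2mg_{k+1}+\zeta_{2k-1}mg_k+\tfrac12g_k<0.
$$

The bracket in (8) is nonpositive there by (11). Every line is unchanged when a multiple of $e$ is added to $x$. Hence all nonfinal lines are nonpositive at $x^*$, while (9) equals $\mu x_i^*$. Since $\|\theta\|\le mg_1<1/16$, we have $x^*\in[0,1/2]^m$ and $\psi(x^*)=\mu x^*$.

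By Lemma 9, both completed problems lie in $\mathcal V(n,\delta,\kappa)$. Their solutions are at least $3/8$ apart, so it remains to prove (P). The unused lines satisfy (P) by construction.

*An upper bound for the lines.* Fix the point $x$ of step $t$ in phase $k$. Call $i$ *ranked* if $R_k(i)\le t$. Put

$$
d=\tilde x-\theta,\qquad E=\max_jd_j,\qquad D_i=E-d_i.
$$

There is at least one unranked index. For each unranked $i$, the choice of $j_t$ and (11) give

$$
d_{j_t}-d_i\ge g_k-2mg_{k+1}\ge\tfrac12g_k.
$$

So $E=d_{j^*}$ for some ranked $j^*$. Since $d$ has mean zero, $E-\min_jd_j\le mE$. Therefore

$$
E\ge\frac{g_k}{2m}>0.\tag{12}
$$

A line of level $h\le2P$ in row $i$ is nonpositive at $\theta$. Its value at $x$ is thus at most $s_h[(1-\zeta_h)E-d_i]=s_h(D_i-\zeta_hE)$. The value of (9) is at most $s_{2P+1}(D_i-E)+\mu/2$. By (10), (12) and $\zeta_{2P+1}=1$, every line $\lambda$ of level $h\le2P+1$ in row $i$ satisfies

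$$
\lambda(x)\le s_h\big(D_i-\tfrac12\zeta_hE\big).\tag{13}
$$

*A lower bound for the known lines.* Let $\varphi_i\ge0$ be the largest value at $x$ of a known line in row $i$. Put $h=2k-1$ if $i$ is unranked, and $h=2k$ if $i$ is ranked. We claim that

$$
\varphi_i\ge\frac{s_h}{9m}X_+,\qquad X=D_i-27m^3\zeta_hE.\tag{14}
$$

Suppose that $i$ is unranked. The lines (7) with targets $j_t$ and $j^*$ are known. By (11) and (12),

$$
y_{j_t}-y_i\ge0,\qquad y_{j^*}-y_i\ge D_i-2mg_k,\qquad \max_jy_j\le E+mg_k\le3m^2E.
$$

The last term in the bracket of (7) is at least $g_k/4$. Hence

$$
\varphi_i\ge s_h\Big(\max\Big\{\frac{g_k}4,\ D_i-2mg_k\Big\}-3m^2\zeta_hE\Big).
$$

The maximum is at least $D_i/(9m)$: use its first entry if $D_i\le9mg_k/4$, and its second otherwise. This proves (14) for unranked $i$.

Suppose that $i$ is ranked. The line (8) with target $j^*$ is known, so (11) gives

$$
\varphi_i\ge s_h(D_i-\zeta_hE-4mg_{k+1}).
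$$

By (12), $4mg_{k+1}\le8m^2\Lambda^{-2P}E\le\Lambda^{1-2P}E\le\zeta_hE$. Thus $\varphi_i\ge s_h(D_i-2\zeta_hE)$. Together with $\varphi_i\ge0$, this proves (14) for ranked $i$.

*Verification of (P).* Keep $h$ as above. For a level $h'>h$, we have $\zeta_{h'}/2\ge32m^3\zeta_h$ and $s_{h'}\le s_h/(9m)$. By (13) and (14), every line of level $h'$ in row $i$ satisfies

$$
\lambda(x)\le s_{h'}(D_i-32m^3\zeta_hE)<s_{h'}X\le\varphi_i.
$$

Apart from unused lines, all lines of levels below $h$ in row $i$ are known.

It remains to consider the lines of level $h$ with an unranked target $j$. If $i$ is unranked, then $y_j\le y_{j_t}$ and $R_k(j)>t$. So the line (7) with target $j$ is strictly below the known line with target $j_t$. If $i$ is ranked, then $y'_j\le y'_{j_t}-g_k$, and the same conclusion holds for (8). This proves (P) and the theorem. $\square$

Taking the largest admissible $P$ gives (3). We can now combine the bounds.

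**Corollary 14.** *Let $n\ge4$ and $0<\varepsilon\le1/8$.*

*(a) For $0\le\kappa\le1/2$ and $0<\delta\le\varepsilon$, the estimates (2) hold. In particular, for fixed $n$, the number $Q(n,\delta,\kappa,\varepsilon)$ is of exact order $\log(1/\varepsilon)+\log(1+\kappa/\delta)$.*

*(b) For $\kappa\ge0$, $\sup_\delta Q(n,\delta,\kappa,\varepsilon)$ is finite if and only if $\kappa=0$.*

**Proof.** The two problems with $\ell=1$, $A_1=I$ and $q_1\in\{0,-e\}$ show that $Q\ge1$. This absorbs the additive constants in Theorem 11, and (a) follows from Theorems 7 and 11. Since $\mathcal V(n,\delta,\kappa)$ grows with $\kappa$, (b) follows from Theorems 7 and 11(a). $\square$

**Remark 15.** The inequalities in (P) are strict. Theorems 11 and 13 therefore remain valid if each evaluation also returns all minimising indices $a$ in every row. They then also apply to policy iteration and to semismooth Newton methods based on (1).

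In this stronger model, the number of matrices in the examples has to grow. Indeed, each evaluation reveals the entries of $q_a$ in the minimising rows. One can repeatedly solve the problem formed by the rows revealed so far and evaluate at its solution. Either a new row is revealed or $z^*$ has been found, so $n\ell+1$ evaluations suffice.

## 5. Concluding Remarks

Under the convergence hypotheses of [5], and given a bound on the solution, the number of residual evaluations can be made independent of the margin of diagonal dominance. This improvement extends to all problems with $\kappa=0$. For $n\ge4$ and unrestricted $\ell$, it fails for every $\kappa>0$, even for $M$-matrices and however the splittings and parameters are chosen. In fixed dimension, and in the range of Corollary 14, the upper and lower bounds agree up to a constant factor.

The exact dependence on $n$ is not determined here. The lower bounds are proved for deterministic methods, and they do not cover algorithms that read the vectors $q_a$ individually, such as pivoting methods. Method 2 stores an exponentially large grid. It would be useful to obtain a bound like that of Theorem 7 from an adaptive splitting method with inexpensive steps.
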